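# Communication versus Linear Oracle Calls in Projection-Free Distributed Optimization without Gradient Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Distributed Conditional Gradient Sliding algorithm (DCGS) of Li, Qu and Xu, every message is a combination of answers of the linear oracle (LO), and no gradient leaves its owner. We determine the dimension-free complexity of such methods, which we call *atomic*. They may be randomized and may also reveal a dimension-independent number of linear measurements of their gradients.

Let the local objectives be convex and $l$-smooth, and let the feasible set have diameter $D$. Let $G$ and $\zeta$ bound the mean and the standard deviation of the local gradients at the minimizer. For small $\epsilon$, an atomic method needs $T=\Omega(lD^2/\epsilon+\zeta^2D^2/\epsilon^2)$ sequential LO calls to find an $\epsilon$-optimal point, even under strong convexity. For any budget $T$ of at least this order, the optimal number of communication rounds for convex objectives on a fixed network is
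$$\Theta\Big(1+\sqrt{lD^2/\epsilon}+\frac D\epsilon\min\{\zeta,\;G/\sqrt T\}\Big).$$
A new algorithm attains this trade-off. For strongly convex objectives our bounds on rounds match up to an additive term logarithmic in $1/\epsilon$.

## 1 Introduction

In decentralized optimization, agents on a network minimize the average of their objectives by computing locally and talking to their neighbors. When the common feasible set is hard to project onto, it is natural to access it through a linear oracle (LO), as the Frank-Wolfe (FW) algorithm does. The running time then has two main parts: communication rounds and LO calls.

Distributed projection-free methods differ in what they send. The decentralized FW algorithm of Wai et al. (2017) sends gradient estimates. If gradients may be sent, one can also average them exactly and run conditional gradient sliding (Lan and Zhou, 2016). This takes $O(1/\sqrt\epsilon)$ rounds and $O(1/\epsilon)$ LO calls.

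DCGS (Li, Qu and Xu, 2018) is of a second kind. Its primal iterates are convex combinations of LO answers, or *atoms*, and its dual iterates are linear combinations of primal ones. Such messages have short descriptions in high dimension, since an atom is one coordinate in the Lasso and a rank-one matrix in matrix completion. The stated bounds for DCGS are $O(1/\epsilon)$ rounds for convex objectives and $O(1/\sqrt\epsilon)$ for strongly convex ones, with $O(1/\epsilon^2)$ LO calls in both cases. Its authors expected further gains to come from the LO count rather than from communication. They also asked whether LO calls can be traded for rounds, and what it costs to drop the assumption of an interior minimizer.

**Related Work.** The exponent $2$ in the LO count has persisted. Nguyen, Li and Zhao (2024) reduce the number of gradient evaluations of decentralized sliding but keep $O(1/\epsilon^2)$ LO calls. Federated Frank-Wolfe (FedFW; Dadras et al., 2024) deliberately uploads only atoms, for privacy and sparsity, and takes $O(1/\epsilon^2)$ rounds and LO calls.

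The applicable lower bounds that we know are $\Omega(1/\epsilon)$ LO calls (Jaggi, 2013; Lan, 2013) and the round bounds for unconstrained problems (Arjevani and Shamir, 2015; Scaman et al., 2017). Recent LO lower bounds concern a single machine, with strongly convex sets (Grimmer and Liu, 2026; Pokutta, 2026) or online losses (Weibel et al., 2026; Aggarwal, 2026). Bellet et al. (2015) bound communication when the atoms, rather than the summands, are distributed. Alghunaim et al. (2021) rule out dimension-free linear convergence when agents have *different* nonsmooth terms, and prove linear convergence when the term is common. Here the feasible set is common, and the obstruction comes from the form of the messages.

**Contributions.** We answer the questions above for atomic methods, defined in Section 2, with bounds that are independent of the dimension.

- We prove that $\Omega(1/\epsilon^2)$ LO calls are necessary, however many rounds are used and even when the condition number is one.
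- We give an atomic algorithm with $O(1/\epsilon^2)$ LO calls and $O(1/\sqrt\epsilon)$ rounds, or $O(\log(1/\epsilon))$ rounds under strong convexity. These round bounds depend on the norm $G$ of the gradient at the minimizer.
- We show that this dependence is unavoidable. Among guarantees that do not involve $G$, the round exponents $1$ and $1/2$ stated for DCGS are optimal.
- For convex objectives we find the whole trade-off between rounds and LO calls. It is tight up to absolute constants on paths, cycles, stars and complete graphs, and up to a network-dependent factor in general.

## 2 Problem formulation

There are $m\ge2$ agents on a connected undirected graph of diameter $\Delta$. Let $\Delta_0$ be the largest distance between two sets of $\lceil m/4\rceil$ agents. Then $1\le\Delta_0\le\Delta$, and $\Delta_0=\Theta(\Delta)$ on the four families just named. The problem is
$$f^*=\min_{x\in X}f(x),\qquad f=\frac1m\sum_{i=1}^mf_i .$$

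The set $X\subset\mathbb R^d$ is compact and convex, contains $0$, and has Euclidean diameter at most $D$. Every agent can call $\mathrm{LO}(q)\in\arg\min_{x\in X}\langle q,x\rangle$, whose tie-breaking rule is part of the instance. Each $f_i$ is $l$-smooth and $u$-strongly convex on $\mathbb R^d$, with $l>0$ and $0\le u\le l$. At a minimizer $x^*$,
$$\|\nabla f(x^*)\|\le G,\qquad \frac1m\sum_i\|\nabla f_i(x^*)-\nabla f(x^*)\|^2\le\zeta^2. \tag{1}$$
An interior minimizer gives $G=0$, and we allow $G=\infty$. A method knows the graph and $l,u,D,G,\zeta$, and must work in every dimension.

**Atomic Methods.** An *atom* is $0$ or an answer of the LO. Each agent has a transcript and a separate store of its own gradients, to which it refers by index. Its decisions are arbitrary measurable functions of its transcript and a shared random seed. Agent $i$ has three operations.

1. *Gradient.* Choose a linear combination $x$ of known atoms and stored gradients. Store $\nabla f_i(x)$ and record $f_i(x)$ in the transcript.
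2. *Measurement.* Record the inner product of a stored gradient with another one, or with any chosen $w\in\mathbb R^d$.
3. *LO call.* Choose any $w\in\mathbb R^d$ and a linear combination $p$ of stored gradients. Record $\mathrm{LO}(p+w)$.

In a round, agents may send their entire transcripts to their neighbors. Agent $i$ finally outputs a convex combination $\hat x_i$ of known atoms.

The total number of operations must be bounded by a number $Q$, arbitrarily large but independent of $d$. Without this condition, $d$ measurements would reveal a gradient. DCGS and FedFW, started at zero and run with predetermined FW step sizes, are atomic.

**Cost.** The $R$ rounds divide a run into $R+1$ periods. The *LO depth* is the sum, over periods, of the largest number of LO calls made by one agent in that period. It measures the time spent on the oracle. A method with at most $T'$ calls per agent has depth at most $mT'$. Bounds on cost must hold on every run.

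**Accuracy.** A method is *$\epsilon$-accurate* if $\mathbb E f(\hat x_i)-f^*\le\epsilon$ for every agent and every instance. The theorems of Li, Qu and Xu instead bound $\sum_i(f_i(\hat x_i)-f_i(x^*))$, without bounding disagreement. That quantity can be made small with no communication, by letting each agent minimize its own objective. Our comparisons with DCGS therefore concern exponents of $\epsilon$, with accuracy understood as here.

**Notation.** For $\mathbf x=(x_1,\dots,x_m)$, let $\bar x$ be the average and let $\Pi\mathbf x=(x_i-\bar x)_i$. We use $\langle\mathbf x,\mathbf y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$ and the associated norm, and identify a vector with a constant tuple. Define
$$T_\epsilon=1+\frac{lD^2}\epsilon+\frac{\zeta^2D^2}{\epsilon^2},\qquad M_\epsilon(T)=\min\Big\{\frac{\zeta D}\epsilon,\ \frac\zeta{\sqrt{u\epsilon}},\ \frac{GD}{\epsilon\sqrt T}\Big\}. \tag{2}$$
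Throughout, an entry of a minimum that divides by $u$ is omitted when $u=0$.

## 3 Algorithm

Algorithm 1, Atomic Tracking and Sliding (ATS), takes an accuracy $\epsilon$ and a budget $T\ge T_\epsilon$. It runs in *tracking mode* if the last entry of $M_\epsilon(T)$ is strictly the smallest, and in *plain mode* otherwise. Let $s_0\ge0$ be the least integer such that $2^{s_0}\epsilon$ is at least $lD^2$ in tracking mode, or at least $lD^2+\zeta D$ in plain mode.

The procedure $\mathrm{CG}(\psi,\delta)$ runs FW from $0$ with steps $2/(t+2)$. It returns the first iterate $z$ whose Wolfe gap $\max_{z'}\langle\nabla\psi(z),z-z'\rangle$, taken over the feasible set, is at most $\delta$.

> **Algorithm 1 (ATS).** Set $x=0$. Run the following stage for $s=s_0,s_0-1,\dots,0$, then output $x$.
>
> 1. Set $x_i^0=z_i^0=x$. In tracking mode, also set $g_i=\nabla f_i(x)$, $p_i=\mathrm{MP}(g_i,H)$, $y^0=\bar p$ and $\lambda_i^0=0$.
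> 2. For $k=1,\dots,n$, with $\gamma_k=1/(\alpha+k)$:
>    - Set $\tilde x_i^k=(1-\gamma_k)x_i^{k-1}+\gamma_kz_i^{k-1}$ and $w_i^k=\nabla f_i(\tilde x_i^k)+\mu(\Pi\tilde{\mathbf x}^k)_i$.
>    - Let $\psi_i^k(z)=\langle w_i^k,z\rangle+\frac\eta2\|z-z_i^{k-1}\|^2$.
>    - In plain mode, set $z_i^k=\mathrm{CG}(\psi_i^k,\delta)$ on $X$.
>    - In tracking mode, obtain $(z_i^k,v_i^k)$ by applying CG on $X\times X$, with tolerance $\delta$, to
>    $$\psi_i^k(z)+\langle y^{k-1}-g_i,v\rangle+\langle\lambda_i^{k-1},z-v\rangle+\tfrac\beta2\|z-v\|^2. \tag{3}$$
>    With $\mathbf e^k=\mathbf z^k-\mathbf v^k$, set $y^k=y^{k-1}-\beta\bar e^k$ and $\boldsymbol\lambda^k=\boldsymbol\lambda^{k-1}+\beta\Pi\mathbf e^k$.
>    - Set $x_i^k=(1-\gamma_k)x_i^{k-1}+\gamma_kz_i^k$.
> 3. Set $x=\bar x^n$.
>
> **Procedure $\mathrm{MP}(g,H)$.** Set $p^1=0$. For $t=1,\dots,H$, compute
> $$a^t=\mathrm{LO}(p^t-g)-\mathrm{LO}(g-p^t),\quad \omega_t=\langle g-p^t,a^t\rangle,\quad p^{t+1}=p^t+\omega_ta^t/D^2 .$$
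> Return the $p^t$ with the smallest $\omega_t$.

Stage $s$ has target $\epsilon_s=2^s\epsilon$. Put $\sigma=\zeta$ in plain mode and $\sigma=2\sqrt{l\epsilon_s}$ in tracking mode. The parameters are
$$\mu=l+\frac{2\sigma^2}{\epsilon_s},\quad L=l+\mu,\quad \delta=\frac{\epsilon_s}{32},\quad H=\lceil2^{-s}T\rceil,$$
$$n=\Big\lceil32\rho\sqrt{\frac L{\epsilon_s}}+\frac{32(G+\zeta+\sigma)D}{\epsilon_s\sqrt H}\Big\rceil,\quad \eta=\frac L{\alpha+1},\quad \beta=\frac{16(\zeta+\sigma)^2}{n\epsilon_s}.$$
The second summand in $n$ is dropped in plain mode. In the first stage, $\rho=D$ and $\alpha=0$. In later stages, $\rho=\min\{D,2\sqrt{\epsilon_s/u}\}$ and $\alpha=n/32$.

**Communication Mechanism.** Agents only need the averages of the vectors $p_i$, $z_i^k$ and $v_i^k$, all of which are combinations of atoms. An average takes $O(\Delta)$ rounds on a shortest-path tree. Gradients enter only through LO calls and inner products, so ATS is atomic.

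**Trade-off between Communication and LO.** MP spends $2H$ calls to describe $g_i$ by atoms, with an error of order $\|g_i\|D/\sqrt H$ on $X$. Simply substituting the description for the gradient would leave this error in the result. In (3), each agent instead keeps two copies of its variable, and their difference corrects the shared estimate $y$. Lemma 2 shows that the description error is then paid once in total, rather than once per iteration. This produces the term $GD/(\epsilon\sqrt T)$.

**Modularity.** The tracking step (3) is the new component. Plain mode is conditional gradient sliding applied to a quadratic consensus penalty, the penalty used by Dadras et al. (2024) following Yurtsever et al. (2018). MP is matching pursuit (Mallat and Zhang, 1993), and $\boldsymbol\lambda$ is updated as in the method of multipliers. As in DCGS, any routine that certifies the Wolfe gap can replace CG.

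## 4 Theoretical Results

The constant $c>0$ and all constants hidden in the two theorems are absolute.

### 4.1 Smooth and Convex Objectives

**Theorem 1 (Trade-off for Smooth and Convex Objectives).** *Let $u=0$ and put*
$$N_\epsilon(T)=1+\sqrt{\frac{lD^2}\epsilon}+\frac D\epsilon\min\Big\{\zeta,\frac G{\sqrt T}\Big\}.$$

*(a) For every $\epsilon>0$ and $T\ge T_\epsilon$, ATS is $\epsilon$-accurate, has LO depth $O(T)$, and uses $O(\Delta N_\epsilon(T))$ rounds.*

*(b) Let $0<\epsilon\le c(lD^2+GD)$. Every $\epsilon$-accurate atomic method with $R$ rounds and LO depth at most $T\ge1$ satisfies*
$$T\ge cT_\epsilon\qquad\text{and}\qquad 1+R/\Delta_0\ge cN_\epsilon(T).$$

Some restriction on $\epsilon$ is needed in (b), because the point $0$ has error at most $lD^2/2+GD$. The hard feasible sets are polytopes of dimension polynomial in $Q$, $R$ and $T$.

**Corollary 1 (Complexity for Smooth and Convex Objectives).** *Fix the network, $l$, $D$, $\zeta>0$ and $G$, and let $\epsilon\to0$. The optimal LO depth of atomic methods is $\Theta(1/\epsilon^2)$. The optimal number of rounds is $\Theta(1/\sqrt\epsilon)$ if $G<\infty$ and $\Theta(1/\epsilon)$ if $G=\infty$. ATS attains the two optima together.*

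**Detailed Comparison.** The LO exponent of DCGS and FedFW is optimal in their class. The round exponent of DCGS is optimal for a guarantee that, like the one stated for DCGS, does not involve $G$. Once $G$ may enter the bound, that exponent can be halved.

The terms containing $\zeta$ are exactly the price of being atomic, since sliding with averaged gradients attains the remaining terms. The last term of $N_\epsilon(T)$ is the price of an active constraint, and it vanishes for an interior minimizer. When the branch $GD/(\epsilon\sqrt T)$ dominates, halving the number of rounds requires order four times as many LO calls. This regime arises when similar agents are pressed hard against the constraint.

### 4.2 Smooth and Strongly Convex Objectives

**Theorem 2 (Trade-off for Smooth and Strongly Convex Objectives).** *Let $0<u\le l$.*

*(a) For every $\epsilon>0$ and $T\ge T_\epsilon$, ATS is $\epsilon$-accurate, has LO depth $O(T)$, and uses*
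$$O\Big(\Delta\big[\sqrt{l/u}\,\log(2T_\epsilon)+M_\epsilon(T)\big]\Big)\ \text{ rounds.}$$

*(b) Let $0<\epsilon\le c(lD^2+GD)$. Every $\epsilon$-accurate atomic method with $R$ rounds and LO depth at most $T\ge1$ satisfies $T\ge cT_\epsilon$ and $1+R/\Delta_0\ge cM_\epsilon(T)$.*

We do not prove a lower bound for the logarithmic term. Since $M_\epsilon(T_\epsilon)\le G/\zeta$, the theorem gives the following.

**Corollary 2 (Complexity for Smooth and Strongly Convex Objectives).** *Fix the network, $l\ge u>0$, $D$, $\zeta>0$ and $G$, and let $\epsilon\to0$. The optimal LO depth of atomic methods is $\Theta(1/\epsilon^2)$. At this depth, $O(\log(1/\epsilon))$ rounds suffice if $G<\infty$. If $G=\infty$, the optimal number of rounds is $\Theta(1/\sqrt\epsilon)$, at this depth or any larger one.*

**Detailed Comparison.** Strong convexity does not improve the LO exponent of DCGS, and Corollary 2 shows that it cannot do so for any atomic method, even when $l=u$. The faster polyhedral bounds stated by Li, Qu and Xu are not contradicted. They depend on the pyramidal width, and our polytopes change with $\epsilon$.

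## 5 Conclusions

For dimension-free methods that exchange atoms instead of gradients, the LO exponent of DCGS cannot be improved. Its round exponents can be, but only if the guarantee may depend on the gradient at the minimizer. It remains open to determine the trade-off in a fixed dimension, and the optimal total number of LO calls as $m$ grows.

---

# Supplemental Material

**Outline.** Appendix A proves part (a) of both theorems. Appendix B reduces randomized atomic methods to a simple rule about LO answers. Appendix C applies this rule to four instances and proves part (b).

## A Proof of the Upper Bounds

We use one external result (Jaggi, 2013, Theorem 2). Apply FW with steps $2/(t+2)$ to a $\Lambda$-smooth convex function on a compact convex set of diameter $D'$. Within $K\ge2$ steps it reaches an iterate with Wolfe gap at most $7\Lambda D'^2/K$.

### A.1 Describing and tracking a gradient

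**Lemma 1.** *The vector $p=\mathrm{MP}(g,H)$ satisfies $\langle g-p,x-x'\rangle\le\|g\|D/\sqrt H$ for all $x,x'\in X$.*

*Proof.* We have $\omega_t=\max_{x,x'\in X}\langle g-p^t,x-x'\rangle$ and $\|a^t\|\le D$. Hence $\|g-p^{t+1}\|^2\le\|g-p^t\|^2-\omega_t^2/D^2$. Summing gives $\sum_t\omega_t^2\le\|g\|^2D^2$. ∎

Fix a stage in tracking mode, and define
$$\Phi_k=\max_{x'\in X}\langle\bar g-y^k,x'-x^*\rangle,\qquad \Psi_k=\Phi_k+\frac1{2\beta}\|\Pi\mathbf g+\boldsymbol\lambda^k\|^2,\qquad \mathbf h^k=\mathbf g+\boldsymbol\lambda^{k-1}+\beta\mathbf e^k .$$
Note that $\Psi_k\ge0$ and $\bar\lambda^k=0$.

At $(z_i^k,v_i^k)$, the partial gradients of (3) are $w_i^k-g_i+h_i^k+\eta(z_i^k-z_i^{k-1})$ and $y^{k-1}-h_i^k$. The Wolfe gap on $X\times X$ is a sum of two nonnegative gaps, so each is at most $\delta$. Averaging over agents, for every $x'\in X$,
$$\langle\mathbf w^k-\mathbf g+\mathbf h^k+\eta(\mathbf z^k-\mathbf z^{k-1}),\ \mathbf z^k-x'\rangle\le\delta, \tag{4}$$
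$$\langle y^{k-1}-\mathbf h^k,\ \mathbf v^k-x'\rangle\le\delta. \tag{5}$$

**Lemma 2.** $\ \langle\bar g,\bar z^k-x^*\rangle\le\langle\mathbf h^k,\mathbf z^k-x^*\rangle+\Psi_{k-1}-\Psi_k+\delta$.

*Proof.* The update of $y$ gives $\bar h^k-y^{k-1}=\bar g-y^k$. Taking for $x'$ in (5) the maximizer that defines $\Phi_k$,
$$\langle\mathbf h^k-y^{k-1},\mathbf v^k-x^*\rangle\ge\Phi_k-\delta .$$
Since $\bar v^k\in X$,
$$\langle y^{k-1},\bar v^k-x^*\rangle\ge\langle\bar g,\bar v^k-x^*\rangle-\Phi_{k-1}.$$
Put $\mathbf r^k=\Pi\mathbf g+\boldsymbol\lambda^k$. This tuple has mean zero and $\mathbf r^k=\mathbf r^{k-1}+\beta\Pi\mathbf e^k$, so
$$\langle\mathbf h^k,\mathbf e^k\rangle=\langle\bar g,\bar e^k\rangle+\langle\mathbf r^{k-1},\mathbf e^k\rangle+\beta\|\mathbf e^k\|^2\ge\langle\bar g,\bar e^k\rangle+\frac{\|\mathbf r^k\|^2-\|\mathbf r^{k-1}\|^2}{2\beta}.$$
Add the three inequalities and use $\mathbf z^k=\mathbf v^k+\mathbf e^k$. ∎

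In plain mode we set $\mathbf g=\mathbf h^k=0$ and $\Psi_k=0$. Then (4) and Lemma 2 still hold.

### A.2 Accuracy of a stage

**Lemma 3.** *Stage $s$ ends with $f(\bar x^n)-f^*\le\epsilon_s$.*

*Proof.* Let $x$ be the input of the stage. In the first stage, $lD^2\le\epsilon_s$ and $LD^2\le10\epsilon_s$. In later stages, $f(x)-f^*\le2\epsilon_s$ by induction. In both cases $\|x-x^*\|\le\rho$.

*Initial quantities.* Let $g_i^*=\nabla f_i(x^*)$ and $B_i(z)=f_i(z)-f_i(x^*)-\langle g_i^*,z-x^*\rangle$. Each $B_i$ is nonnegative and $l$-smooth. Therefore
$$\|\nabla B_i(z)\|^2\le2lB_i(z),\qquad B_i(z')\le2B_i(z)+l\|z'-z\|^2. \tag{6}$$
By smoothness and the optimality of $x^*$,
$$\frac1m\sum_iB_i(x)\le\min\{f(x)-f^*,\,lD^2/2\}\le2\epsilon_s .$$
In tracking mode, (6) now gives $\|\mathbf g-\mathbf g^*\|\le\sigma$. Hence $\|\mathbf g\|\le G+\zeta+\sigma$ and $\|\Pi\mathbf g\|\le\zeta+\sigma$. By Lemma 1,
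$$\Psi_0\le\frac{(G+\zeta+\sigma)D}{\sqrt H}+\frac{(\zeta+\sigma)^2}{2\beta}\le\frac{n\epsilon_s}{16}.$$
So in both modes, $\Psi_0\le n\epsilon_s/16$ and $\|\Pi(\mathbf g^*-\mathbf g)\|\le\sigma$.

*The penalized objective.* Define
$$F(\mathbf x)=\frac1m\sum_if_i(x_i)-\langle\Pi\mathbf g,\mathbf x\rangle+\frac\mu2\|\Pi\mathbf x\|^2 .$$
This function is convex and $L$-smooth, equals $f$ on constant tuples, and has $\nabla F(\tilde{\mathbf x}^k)=\mathbf w^k-\mathbf g+\bar g$. By (4) and Lemma 2,
$$\langle\nabla F(\tilde{\mathbf x}^k),\mathbf z^k-x^*\rangle\le\frac\eta2\big(\|\mathbf z^{k-1}-x^*\|^2-\|\mathbf z^k-x^*\|^2-\|\mathbf z^k-\mathbf z^{k-1}\|^2\big)+\Psi_{k-1}-\Psi_k+2\delta .$$
Write $E_k=F(\mathbf x^k)-f^*$. Since $\mathbf x^k-\tilde{\mathbf x}^k=\gamma_k(\mathbf z^k-\mathbf z^{k-1})$, smoothness and convexity give
$$E_k\le(1-\gamma_k)E_{k-1}+\gamma_k\langle\nabla F(\tilde{\mathbf x}^k),\mathbf z^k-x^*\rangle+\frac{L\gamma_k^2}2\|\mathbf z^k-\mathbf z^{k-1}\|^2 .$$
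Multiply by $\alpha+k$, use $L\gamma_k\le\eta$, and sum over $k$:
$$(\alpha+n)E_n\le\alpha E_0+\frac{\eta\rho^2}2+\Psi_0+2n\delta .$$

Each term on the right is at most $n\epsilon_s/16$. Only the second needs comment. Put $\kappa=\rho\sqrt{L/\epsilon_s}\le n/32$. In the first stage $\kappa<4$ and the term equals $\kappa^2\epsilon_s/2$. In later stages it is at most $16\kappa^2\epsilon_s/n$. We conclude that $E_n\le\epsilon_s/4$.

*Passing to the average.* Let $\ell=\langle\nabla f(x^*),\bar x^n-x^*\rangle\ge0$ and $t=\|\Pi\mathbf x^n\|$. Expanding $F$ around $x^*$,
$$E_n\ge\frac1m\sum_iB_i(x_i^n)+\ell-\sigma t+\frac\mu2t^2 .$$
By (6),
$$f(\bar x^n)-f^*=\frac1m\sum_iB_i(\bar x^n)+\ell\le2E_n+2\sigma t-(\mu-l)t^2\le\frac{\epsilon_s}2+\frac{\epsilon_s}2 .\qquad∎$$

### A.3 Proof of Theorems 1(a) and 2(a)

Accuracy is Lemma 3 with $s=0$. Write $n_s,\rho_s$ for the parameters of stage $s$, which takes $O(\Delta n_s)$ rounds.

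In tracking mode, $L=10l$. Also $T\ge T_\epsilon$ implies
$$\frac{(G+\zeta+\sigma)D}{\epsilon_s\sqrt H}\le3+2^{-s/2}M_\epsilon(T).$$
In plain mode, $\sqrt{L/\epsilon_s}=O(\sqrt{l/\epsilon_s}+\zeta/\epsilon_s)$, and $\rho_s\zeta/\epsilon_s\le2^{1-s/2}M_\epsilon(T)$ for $s<s_0$. The first stage has $\rho\sqrt{L/\epsilon_s}<4$ in either mode. Thus
$$\sum_sn_s=O\Big(1+s_0+M_\epsilon(T)+\sum_{s<s_0}\rho_s\sqrt{l/\epsilon_s}\Big).$$

The last sum is always $O(\sqrt{lD^2/\epsilon})$. If $u=0$, the definition of $s_0$ gives $s_0=O(N_\epsilon(T))$. If $u>0$, each summand is at most $2\sqrt{l/u}$, and $1+s_0=O(\log(2T_\epsilon))$. This proves the round bounds, and also shows that $\sum_sn_s=O(T_\epsilon)$.

Each use of CG makes $O(1+(\eta+\beta)D^2/\epsilon_s)$ LO calls, with $\beta$ omitted in plain mode. In the first stage $\eta D^2\le10\epsilon_s$, and in later stages $n_s\eta\le32L$. So stage $s$ has depth
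$$O\Big(H+n_s+\frac{LD^2}{\epsilon_s}+\frac{(\zeta+\sigma)^2D^2}{\epsilon_s^2}\Big)=O(n_s+2^{-s}T).$$
The sum over $s$ is $O(T)$. ∎

## B Reduction of Atomic Methods

Rescale $x$ so that $D=5$. Fix an $\epsilon$-accurate atomic method with parameters $R,T,Q$, which we may take to be integers. Fix sets $A,B$ of $\lceil m/4\rceil$ agents at distance $\Delta_0$, and put
$$P=2\lceil(R+1)/\Delta_0\rceil\le2(1+R/\Delta_0),\qquad \tau=2T .$$

### B.1 Phases and batches

Group the periods into $P/2$ epochs of at most $\Delta_0$ consecutive periods, numbered $t=0,1,\dots$ within each epoch. The first *phase* of an epoch consists, for every $t$, of the work done in period $t$ by agents at distance more than $t$ from $A$. The second phase is the remaining work. Information moves one edge per round, so the first phase does not depend on the second. No agent of $A$ works in the first phase, and no agent of $B$ works in the second.

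Within a phase, take the periods in order and cut each into *batches*. In a batch, every working agent proceeds through its next LO call, or to the end of its period. The answers are delivered when the batch ends.

This ordering does not change the run. There are $P$ phases, and at most $\tau$ batches contain an LO call.

### B.2 Skeletons

A *skeleton* consists of:

- a finite set $S\subset\mathbb R^{d_0}$ that contains $0$ and lies in the ball of radius $2$;
- a rank function $r:S\to\{0,\dots,\bar r\}$, with $\bar r\ge1$;
- $l$-smooth, $u$-strongly convex functions $\phi_i$ that satisfy (1) at a minimizer of their average $\phi$ over $\operatorname{conv}S$.

Write $\phi^*$ for the minimum. Given a vector $q$, a point $v'\in S$ *dominates* $v\in S$ if $r(v')<r(v)$ and $\langle q,v'\rangle\le\langle q,v\rangle$.

**Lemma 4.** *For every skeleton there are a random instance, of dimension polynomial in $d_0,\bar r,Q$, and an accompanying linear map $\pi$ to $\mathbb R^{d_0}$, such that $\pi$ sends atoms into $S$ and*
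$$\pi\nabla f_i(x)=\nabla\phi_i(\pi x),\qquad f(x)-f^*\ge\phi(\pi x)-\phi^* .$$
*With probability at least $1/2$, all LO calls of the method obey the following rule.*

(★) *The image of the answer is undominated for some vector $q$. This $q$ lies in the span of the images of the caller's stored gradients and of the atoms from earlier batches.*

Hiding an instance by a random rotation is standard (Woodworth and Srebro, 2016), as is simulating adaptive queries by Gaussian vectors (see Chewi et al., 2023). Oracles that break ties in a fixed order also appear in Aggarwal (2026). A random query would defeat such an order, so we attach to each point an auxiliary polytope whose size decreases with the rank.

*Proof.* **The instance.** Set
$$\kappa=256\bar r^2d_0Q,\qquad b=8Q(Q+1)^2\kappa,\qquad d_1=(Q+1)\kappa b .$$
Let $Z\subset\mathbb R^{d_1}$ consist of the vectors with exactly $\kappa$ nonzero entries, each equal to $\pm1/\sqrt\kappa$. With $\delta_v=1-r(v)/\bar r$, define
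$$X^\circ=\operatorname{conv}\{(v,\delta_vz):v\in S,\ z\in Z\},\qquad f_i^\circ(x,z)=\phi_i(x)+\tfrac u2\|z\|^2 .$$
The diameter of $X^\circ$ is at most $2\sqrt5<5$. Since $Z=-Z$, the set contains $\operatorname{conv}S\times\{0\}$. Hence the optimal value is $\phi^*$ and (1) holds.

Put $h(q_2)=\max_{z\in Z}\langle q_2,z\rangle$. On input $(q_1,q_2)$ the oracle returns $(v,\delta_vz)$, where $z$ minimizes $\langle q_2,z\rangle$ and $v$ minimizes $\langle q_1,v\rangle-\delta_vh(q_2)$. Ties for $v$ go to the lowest rank, and remaining ties follow a fixed order. This is an exact LO.

The random instance is the image of this one under a uniformly random orthogonal map $U$. The map $\pi$ is $U^\top$ followed by projection onto the first factor. It remains to prove (★).

**Revealing the rotation.** Fix the seed. Let $\Gamma$ be a standard Gaussian $(d_0+d_1)\times Q$ matrix. We generate $U$ during the run, keeping a subspace $W$ on which it is already defined. Given the past, $U$ is uniform among the orthogonal extensions of $U|_W$.

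Suppose an operation names a vector $w\notin UW$, and let $w^\perp$ be its component orthogonal to $UW$. Then $U^\top w^\perp/\|w^\perp\|$ is conditionally uniform on the unit sphere of $W^\perp$. We realize it as the normalized projection onto $W^\perp$ of the next unused column of $\Gamma$, and add that column to $W$.

All recorded scalars and all unrotated LO answers are determined by what has been revealed. At the end of a batch, we extend $U$ to the new unrotated atoms according to its conditional law, and add them to $W$. At the end of the run we complete $U$ uniformly.

This gives the correct joint law of $U$ and the run. Moreover, each $U^\top w$ lies in the span of the columns of $\Gamma$ and the unrotated atoms from earlier batches.

**A good event.** Let $\Gamma_1$ be the first $d_0$ rows of $\Gamma$ and $\Gamma_2$ the rest. By Markov's inequality, $\|\Gamma_1\|_F\le2\sqrt{d_0Q}$ with probability at least $3/4$.

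Cut $\Gamma_2$ into $(Q+1)\kappa$ blocks of $b$ rows. Each block $C$ has $\mathbb E\|C^\top C/b-I\|_F^2=Q(Q+1)/b$. By Markov's inequality and a union bound, with probability at least $7/9$ all blocks satisfy $\|C^\top C/b-I\|_F\le3/4$. In that case $\|C\xi\|_\infty\ge\|\xi\|/2$ for every block $C$ and every $\xi\in\mathbb R^Q$. Both events hold together with probability at least $1/2$, and we assume that they do.

**The rule.** The second component of any stored gradient is a combination of second components of earlier atoms. So every unrotated LO input has the form
$$(q_1,q_2)=(q+\Gamma_1\xi,\ q'+\Gamma_2\xi),$$
where $q$ lies in the span described in (★) and $q'$ has at most $Q\kappa$ nonzero entries. At least $\kappa$ blocks avoid the support of $q'$. Choosing the largest entry in each of $\kappa$ such blocks gives
$$h(q_2)\ge\sqrt\kappa\,\|\xi\|/2\ge4\bar r\|\Gamma_1\xi\| .$$
If $v'$ dominates $v$ for $q$, then
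$$\langle q_1,v'-v\rangle-(\delta_{v'}-\delta_v)h(q_2)\le4\|\Gamma_1\xi\|-h(q_2)/\bar r\le0 .$$
By the tie-breaking rule, the oracle does not select $v$. ∎

## C Proof of the Lower Bounds

We identify atoms and gradients with their images under $\pi$. Suppose (★) forces $\phi-\phi^*\ge\gamma$ on the convex hull of all atoms obtained. Then Lemma 4 gives $\epsilon\ge\gamma/2$.

Call a coordinate *seen* if it is nonzero in an atom from an earlier batch. In the first three skeletons, $\phi_i(x)=\frac\nu2\|x\|^2+\langle g_i,x\rangle$ up to a constant. By induction, the stored gradients of agent $i$ lie in the span of $g_i$ and earlier atoms. The vector in (★) is therefore
$$q=tg_i+w,\qquad t\in\mathbb R,\quad w\text{ supported on seen coordinates}. \tag{7}$$
The symbols $e_j$ and $e_{j,k}$ denote distinct standard basis vectors. Whenever the parameter $\theta$ below is zero, there is nothing to prove.

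The constructions in C.2 and C.3 are new. Those in C.1 and C.4 adapt the simplex of Jaggi (2013) and Lan (2013) and the split chain of Arjevani and Shamir (2015).

### C.1 LO calls forced by curvature

Let $n=2\tau$ and $S=\{0,e_1,\dots,e_n\}$, ranked in this order. Let every $\phi_i$ be $\frac l2\|x-\mathbf 1/n\|^2$. All gradients vanish at the minimizer.

By (7), the first unseen $e_j$ dominates all later unseen ones. So a batch reveals at most one coordinate, and at least $\tau$ coordinates remain zero. The error is at least $l/(8\tau)$, which gives
$$\epsilon\ge l/(16\tau). \tag{8}$$

### C.2 LO calls forced by heterogeneity

Put $\theta=\min\{\zeta/(2\sqrt\tau),\max(l,G)\}$. Let $\nu$ be the point of $[u,l]$ closest to $\theta$, and let $\rho=\min\{1,\sqrt{\theta/\nu}\}$. Choose numbers $s_i$ with $\sum_is_i=0$ and $1\le|s_i|\le2$, using pairs $(1,-1)$ and at most one triple $(1,1,-2)$. Take
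$$S=\{0,\pm e_1,\dots,\pm e_\tau,\rho e_0\},\qquad g_i=\theta s_i\sum_{k=1}^\tau e_k-\frac\theta\rho e_0 ,$$
with ranks $r(0)=0$, $r(\pm e_k)=k$ and $r(\rho e_0)=\tau+1$.

The variance of the gradients is at most $4\theta^2\tau\le\zeta^2$. If $\theta\le l$, then $\nabla\phi(\rho e_0)=0$. Otherwise $\rho=1$ and $\nabla\phi(e_0)=-(\theta-l)e_0$, whose norm is at most $G$. In both cases $\rho e_0$ is a minimizer, (1) holds, and $\phi^*\le-\theta/2$.

Suppose the seen coordinates are $1,\dots,k-1$, with $k\le\tau$. One of $\pm e_k$ has $q$-value $-|ts_i|\theta$. It dominates every point of higher rank, including $\rho e_0$, whose value is $-t\theta$. So the batch can reveal only coordinate $k$.

Hence coordinate $0$ is never revealed, and $\phi\ge0$ on the hull of the atoms. Thus
$$4\epsilon\ge\min\{\zeta/(2\sqrt\tau),\ \max(l,G)\}. \tag{9}$$

### C.3 The trade-off

Let $n=7P$. We prove that
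$$16\epsilon\ge\theta:=\min\Big\{\frac\zeta n,\ \frac{\zeta^2}{4un^2},\ \frac G{7n\sqrt\tau}\Big\}. \tag{10}$$
This follows from (9) if $\tau<P$, and from (8) if $\theta<u/\tau$. So assume $\tau\ge P$ and $\theta\ge u/\tau$. Put
$$K=\lceil\tau/P\rceil,\qquad \rho=\min\{1,\sqrt{\theta/(4u)}\},\qquad \nu=u .$$
Then $nK\le14\tau$, $\ 1/\rho\le2\sqrt\tau$ and $u\rho^2\le\theta/4$.

**Construction.** The skeleton is a chain with a list of decoys at each level:
$$v_j=\frac\rho{\sqrt n}(e_1+\dots+e_j)\quad(0\le j\le n),\qquad v_{j,k}=v_j+e_{j,k}\quad(0\le j<n,\ 1\le k\le K).$$
We call $j$ the *level* of these points, and rank them lexicographically by $(j,k)$ with $v_j=v_{j,0}$.

Agents of $A$ *like* the odd levels and level $n$. Agents of $B$ like the positive even levels and level $n$. The other agents like no level. Define $g_i$ by
$$\langle g_i,v_j\rangle=\begin{cases}-\theta&\text{if $i$ likes level $j$},\\0&\text{otherwise},\end{cases}\qquad\qquad\langle g_i,e_{j,k}\rangle=(n-j)\theta .$$
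The alternation will stop calls with $t\ge0$ in (7), and the decoys will absorb calls with $t<0$.

**Parameters.** The decoy part of $g_i$ is the same for all agents and has norm at most $n\theta\sqrt{14\tau}$. The chain part has $n$ entries of magnitude at most $\theta\sqrt n/\rho$. Its norm is therefore at most $n\theta/\rho\le\zeta$, which bounds the standard deviation of the gradients.

Setting the decoy coordinates to zero preserves feasibility and does not increase $\phi$. So some minimizer has norm at most $\rho$, and there
$$\|\nabla\phi\|\le u\rho+n\theta/\rho+n\theta\sqrt{14\tau}\le7n\theta\sqrt\tau\le G .$$

Let $a=|A|/m\ge1/4$. On the hull of the points below level $n$ we have $\phi\ge-a\theta$, whereas $\phi(v_n)\le-2a\theta+\theta/8$. The error is thus at least $\theta/8$ unless level $n$ is reached. It remains to show that (★) prevents this.

**One call.** Let $J<n$ be the current level, meaning the highest level returned in earlier batches. In (7), $w$ takes the same value on $v_J$, on every unseen decoy of level $J$, and on every point above level $J$. Among these points, only $tg_i$ matters.

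1. *Let $t\ge0$.* A point above level $J$, on a level that $i$ does not like, has $g_i$-value at least $0$ and is dominated by $v_J$. If $i\in A\cup B$, let $j'$ be the first level $j'\ge J$ that $i$ likes, so $j'\le J+2$. The value $-\theta$ of $v_{j'}$ is the least possible, so $v_{j'}$ dominates every point of higher rank above level $J$. The call can therefore raise the level only if $i\in A\cup B$ does not like $J$, and then only to $j'$.

2. *Let $t<0$.* Points above level $J$ have $g_i$-value at most $(n-J-1)\theta$, and decoys of level $J$ have at least this value. So the call cannot raise the level while an unseen decoy of level $J$ remains. By the same comparison, $v_{J+1,1}$ dominates all points above level $J+1$, if there are any. The call thus raises the level by at most one.

3. *For every $t$,* the unseen decoys of one level have equal $q$-values. So a batch reveals at most one new decoy on each level.

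**Counting.** Call a batch that raises the level a *rise*. It is *paid* if all $K$ decoys of the current level were already seen, and *free* otherwise.

By fact 3, a paid rise from level $J$ is preceded by $K$ batches that contain an LO call and end at level $J$. These batches are distinct for distinct $J$. Hence there are at most $\tau/K\le P$ paid rises.

In a phase only one of $A,B$ works. By facts 1 and 2, a free rise starts on a level that this group does not like and ends on one that it likes. So two consecutive rises in one phase cannot both be free. The number of free rises is therefore at most $P$ plus the number of paid ones.

There are at most $3P$ rises, each of at most two levels. The level never exceeds $6P<n$, which proves (10).

### C.4 Rounds forced by curvature

Let $u=0$ and $n=P+1$. Take $S=\{v_0,\dots,v_n\}$ as in C.3, with $\rho=1$ and no decoys. With the constant $x_0=1/\sqrt n$, let
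$$\phi_i(x)=\frac l4\sum_j(x_j-x_{j-1})^2,$$
where the sum runs over odd $j\in[1,n]$ for $i\in A$, over even $j\in[1,n]$ for $i\in B$, and is empty otherwise. Each $\phi_i$ is $l$-smooth and vanishes, together with its gradient, at $v_n$.

Let $J$ be the largest index of a nonzero coordinate in any atom or stored gradient so far, with $J=0$ initially. An LO call cannot raise $J$, because $v_J$ dominates all later points. A gradient operation raises $J$ by at most one. It can do so only for an agent of $A$ when $J$ is even, and only for an agent of $B$ when $J$ is odd.

So $J$ grows by at most one per phase, and all atoms have $x_n=0$. By Cauchy–Schwarz, $\phi\ge l/(16n^2)$ on their hull. Thus
$$\epsilon\ge\frac l{32(P+1)^2}. \tag{11}$$

### C.5 Proof of Theorems 1(b) and 2(b)

Recall that $D=5$, $\tau=2T$ and $P\le2(1+R/\Delta_0)$. For $c<1/120$, the assumption on $\epsilon$ gives $4\epsilon<\max(l,G)$. Then (9) yields $\tau\ge\zeta^2/(64\epsilon^2)$. Together with (8) and $T\ge1$, this shows $T=\Omega(T_\epsilon)$.

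Solving (10) for $n=7P$ gives $P=\Omega(M_\epsilon(T))$, which proves Theorem 2(b). When $u=0$, (11) also gives $P=\Omega(\sqrt{lD^2/\epsilon})$. Since $P\ge2$, we obtain $P=\Omega(N_\epsilon(T))$, which proves Theorem 1(b). ∎
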